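# A Tight Lower Bound for Moment-Based Q-Learning in Optimal Stopping Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least squares Q-learning algorithm of Yu and Bertsekas sweeps through its samples at every iteration to repartition them into "stop" and "continue." Without simulation noise, $N$ sweeps reduce its error by the factor $\alpha^N$, where $\alpha$ is the discount factor. We study methods that access the problem through weighted first and second moments of the features, a class that includes least squares policy iteration. When the number of features is sufficiently large, we show that the best worst-case factor is exactly $1/T_N(2/\alpha-1)$, where $T_N$ is the Chebyshev polynomial. The lower bound holds for deterministic methods with exact moments, whose weights depend on the costs and on trial Q-factors. It also holds for randomized methods with general finite-window weights, if the moments carry arbitrarily small adversarial errors. We give an algorithm that attains the bound on every finite irreducible chain.

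## 1 Introduction

In a discounted optimal stopping problem, a controller observes a Markov chain and decides when to terminate it, paying a cost for each transition and a final cost at termination. For large state spaces, the Q-factors for continuing are commonly approximated by a linear combination of $s$ features. Tsitsiklis and Van Roy [TV99] showed that the resulting projected Bellman equation has a unique solution $r^*$, and computed it by stochastic approximation. Matrix-gain versions were given by Choi and Van Roy [CV06] and by Chen, Devraj, Bušić, and Meyn [CDBM19].

Yu and Bertsekas [YB07] solve the same equation by a simulated fixed point iteration with contraction modulus $\alpha$. They observe that its linear parts are cheap to maintain. The expensive part is the sweep that repartitions the stored samples according to the current Q-factors. Their variants aim to make each sweep cheaper, and we ask instead how many sweeps are necessary.

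To isolate the cost of repartitioning, we let a sweep return weighted first and second moments of the features, and we allow unlimited computation between sweeps. A fixed policy can then be evaluated in one sweep by the LSTD method [BB96], and one sweep suffices for a step of least squares policy iteration [LP03]. For two such classes of methods, defined in Section 2, we show that the optimal worst-case relative error after $N$ sweeps is

$$\epsilon_N=\frac{1}{T_N(2/\alpha-1)}=\frac1{\cosh N\theta},\qquad \theta=\log\frac{1+\sqrt{1-\alpha}}{1-\sqrt{1-\alpha}}, \tag{1}$$

provided $s$ is large enough. Thus, for $\alpha$ near 1, about $\log(2/\epsilon)/(2\sqrt{1-\alpha})$ sweeps are necessary and sufficient for a small relative error $\epsilon$.

The first class consists of deterministic methods that try $m$ parameter vectors per sweep and receive exact moments. Here $s\ge(m+1)N+1$ is large enough. The second consists of randomized methods that submit $m$ general weights per sweep, each depending on a window of fixed length, and receive moments with adversarial relative error $\tau$. Here $s$ of order $\tau^{-4}\log(2m)$ is large enough, so even exponentially many queries per sweep may fail to help. Neither lower bound applies to methods that process individual feature vectors without restriction.

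Acceleration of value iteration has been studied under reversibility or spectral assumptions [GG23, AGQS22]. Lower bounds of order $1/(1-\alpha)$ are known for methods that only evaluate the fixed point mapping [GG23, LLP23, PR22]. These bounds do not cover methods that can solve an LSTD equation.

The closest lower bound that we know is that of Arjevani and Shamir [AS17]. They show that Hessians do not improve the order of complexity of deterministic smooth strongly convex minimization. Their bound is not exact, and it uses functions that need not arise from a stopping problem. Dagan and Feldman [DF20] prove lower bounds for learning linear models with one round of statistical queries. Our second lower bound concerns any number of rounds, in a different query model.

We use several known ideas. Chebyshev extremal problems and adaptively chosen rotations are classical in lower bounds for linear equations (Nemirovsky [Nem92]). Hiding moment-matched directions among Gaussian ones, and bounding pairwise correlations, come from the statistical query literature [Kea98, FGRVX17, DKS17]. Our algorithm is a variable-parameter form of Peaceman–Rachford splitting [LM79], for which square-root dependence on a condition number is known (Giselsson [Gis17]). Our contributions are the lower bounds and a splitting that meets them exactly, with no reversibility assumption.

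Section 2 defines the problem and the two classes of methods. Section 3 presents the algorithm. Section 4 constructs the hard problems and proves the first lower bound, and Section 5 proves the second.

## 2 Moment-Based Q-Learning for Optimal Stopping

### 2.1 The Projected Equation

A *problem* consists of a finite irreducible Markov chain with invariant distribution $\pi$, stopping costs $c(i)$, transition costs $g(i,j)$, and feature vectors $\phi(i)$ that span $\Re^s$. The discount factor $\alpha\in(0,1)$ is fixed throughout.

Let $(x_k)_{k\in\mathbb Z}$ be a stationary trajectory, and let $\mathcal H$ be the Hilbert space of its square-integrable functions, with $\|Y\|^2=E\{Y^2\}$. The shift $\Theta$, which replaces each $x_k$ by $x_{k+1}$, is an isometry of $\mathcal H$. We write $c=c(x_0)$, $g=g(x_0,x_1)$, and $\phi=\phi(x_0)$. For $r\in\Re^s$ we put $\|r\|=\|\phi'r\|$, and we reserve $|r|$ for the standard Euclidean norm.

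Let $\Pi$ be the orthogonal projection on $S=\{\phi'r\mid r\in\Re^s\}$. The projected Bellman equation of [TV99] is

$$\phi'r^*=\Pi\big(g+\alpha\Theta\min\{c,\phi'r^*\}\big). \tag{2}$$

Its right-hand side is a contraction of modulus $\alpha$. Hence $r^*$ is unique, and the distance of any vector from $r^*$ is at most its residual in (2) divided by $1-\alpha$.

A simulated trajectory that ends at its initial state can itself be viewed as a deterministic cyclic chain on its time indices. For that chain, (2) is the LSTD analogue of [YB07, Section 3.3].

### 2.2 Two Classes of Methods

Let $\xi_k=(1,\phi(x_k)')'$. A *query* consists of a scalar weight $\omega\in\mathcal H$ and a lag $k$, and asks for

$$M(\omega,k)=E\{\omega\,\xi_0\xi_k'\}. \tag{3}$$

A *sweep* is a batch of queries submitted together. A method knows $\alpha$ and $s$, chooses each sweep using the earlier answers, and outputs a vector $\hat r$ after $N$ sweeps. Its other computations are unrestricted.

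**Type I methods** are deterministic. Before each sweep, the method names at most $m$ vectors in $\Re^s$. A weight may be any function of the sequences

$$c(x_k),\qquad g(x_k,x_{k+1}),\qquad \phi(x_k)'r,\qquad k\in\mathbb Z,$$

where $r$ ranges over all vectors named so far. The number of queries is unlimited, and the answers are exact.

**Type II methods** may be randomized, and submit at most $m$ queries per sweep, with lags $|k|\le L$. A weight may be any Borel function, of at most polynomial growth, of the data

$$\big(\phi(x_k),\,c(x_k),\,g(x_k,x_{k+1})\big),\qquad |k|\le L.$$

The answer may be any matrix $\widehat M$ such that

$$\big|v'\big(\widehat M-M(\omega,k)\big)w\big|\le\tau\,\|\omega\|\,\|v\|\,\|w\|,\qquad\forall\,v,w\in\Re^{1+s}, \tag{4}$$

where $\|(a,r)\|^2=a^2+\|r\|^2$. We call such answers *admissible*.

The noise-free iteration of [YB07] is of type I with $m=1$. It uses the weights $1$ and $g+\alpha\Theta\min\{c,\phi'r\}$. Policy iteration uses indicators of the stopping set in its weights. Eligibility traces, smoothed stopping rules, and arbitrary extrapolations from earlier answers are also allowed. Type II methods may additionally use weights that depend on feature norms or on random projections.

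## 3 An Optimal Algorithm

### 3.1 Algorithm

Equation (2) is equivalent to the pair of relations

$$Z=\min\{c,Y\},\qquad Y=\Pi(g+\alpha\Theta Z).$$

The algorithm enforces them alternately. Put $\beta=\alpha/2$ and

$$\kappa_\ell=\frac{\sinh(\ell-\frac12)\theta}{\sinh(\ell+\frac12)\theta},\qquad \nu_\ell=\prod_{j=0}^{\ell-1}\kappa_j^2.$$

Thus $\kappa_0=-1$ and $\nu_1=1$, while $0<\kappa_\ell<1$ for $\ell\ge1$. Define

$$G_\ell=\beta\big[(\nu_\ell+\kappa_{\ell-1})I+(1-\nu_\ell)\Theta\big],\qquad H_\ell=\beta\big[(\nu_\ell+\kappa_\ell^{-1})I+(1-\nu_\ell)\Theta\big].$$

We start with $\bar Y_0=\phi'r_0$ and $\bar Z_0=0$. Iteration $\ell\ge1$ first solves

$$Z_\ell=\min\{c,Y_\ell\},\qquad Y_\ell-G_\ell Z_\ell=U_\ell:=\bar Y_{\ell-1}-G_\ell\bar Z_{\ell-1}, \tag{5}$$

and then solves

$$\bar Y_\ell=\phi'r_\ell=\Pi(g+\alpha\Theta\bar Z_\ell),\qquad \bar Y_\ell-H_\ell\bar Z_\ell=W_\ell:=Y_\ell-H_\ell Z_\ell. \tag{6}$$

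Since $\|G_\ell\|\le\alpha$, step (5) finds the fixed point of the contraction $Z\mapsto\min\{c,U_\ell+G_\ell Z\}$. Writing $G_\ell=aI+b\Theta$, it is the backward recursion

$$Z_\ell=\min\Big\{c,\ \frac{U_\ell+b\Theta Z_\ell}{1-a}\Big\}$$

along the trajectory.

In step (6) we have $H_\ell=hI+b\Theta$ with $h>b\ge0$, so

$$H_\ell^{-1}=h^{-1}\sum_{j\ge0}(-b/h)^j\Theta^j.$$

Eliminating $\bar Z_\ell$ gives

$$E\big\{\phi\,(\phi-\alpha\Theta H_\ell^{-1}\phi)'\big\}\,r_\ell=E\{\phi\,\omega_\ell\},\qquad \omega_\ell=g-\alpha\Theta H_\ell^{-1}W_\ell. \tag{7}$$

This is an LSTD-like equation with a nonpositive trace parameter. Lemma 2 below shows that its matrix is invertible.

The matrix in (7) is a combination of blocks of the moments $M(1,k)$, and does not depend on the iterates. The weight $\omega_\ell$ depends only on the costs and on the Q-factors of $r_0,\dots,r_{\ell-1}$. Each iteration is therefore one sweep of a type I method with $m=1$.

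### 3.2 Convergence Proof

The identities $\kappa_{\ell-1}+\kappa_\ell^{-1}=2\cosh\theta$ and $\beta(1+\cosh\theta)=1$, together with the definitions, give

$$\tfrac12(G_\ell+H_\ell)=I-\beta(1-\nu_\ell)(I-\Theta),\qquad G_{\ell+1}-\beta\Theta=\kappa_\ell^2(H_\ell-\beta\Theta). \tag{8}$$

Also, $G_1=0$, and $H_\ell-G_\ell$ is a positive multiple of $I$. We will use the inequality $\langle z,(I-\Theta)z\rangle\ge0$, which holds because $\Theta$ is an isometry.

**Lemma 1.** *If $\langle z,y-z\rangle\ge0$, then $\|y-H_\ell z\|\le\|y-G_\ell z\|$.*

*Proof.* Write $H_\ell-G_\ell=\sigma I$ with $\sigma>0$. By (8),

$$\|y-G_\ell z\|^2-\|y-H_\ell z\|^2=2\sigma\big(\langle z,y-z\rangle+\beta(1-\nu_\ell)\langle z,(I-\Theta)z\rangle\big)\ge0.\qquad\square$$

**Lemma 2.** *If $y=\alpha\Pi\Theta z$, then*

$$\|y-G_{\ell+1}z\|\le\kappa_\ell\|y-H_\ell z\|,\qquad \|y\|\le\frac{2\kappa_\ell}{1-\kappa_\ell}\|y-H_\ell z\|.$$

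*Moreover, the operator $I-\alpha\Pi\Theta H_\ell^{-1}$ on $S$ has an inverse of norm at most $(1+\kappa_\ell)/(1-\kappa_\ell)$.*

*Proof.* Write $\kappa=\kappa_\ell$, and set

$$p=y-\beta\Theta z=\beta(2\Pi-I)\Theta z,\qquad q=(H_\ell-\beta\Theta)z=\beta\big(\kappa^{-1}z+\nu_\ell(I-\Theta)z\big).$$

Since $2\Pi-I$ is an isometry, $\|p\|=\beta\|z\|$. Taking the inner product of $q$ with $z$ gives $\|q\|\ge\beta\|z\|/\kappa$, so $\|p\|\le\kappa\|q\|$.

We have $y-H_\ell z=p-q$, and by (8), $y-G_{\ell+1}z=p-\kappa^2q$. The first inequality follows from

$$\kappa^2\|p-q\|^2-\|p-\kappa^2q\|^2=(1-\kappa^2)\big(\kappa^2\|q\|^2-\|p\|^2\big)\ge0.$$

The second follows from $\|y\|\le\alpha\|z\|=2\|p\|$ and $\|p-q\|\ge(\kappa^{-1}-1)\|p\|$.

Finally, let $f\in S$ and $d=f-\alpha\Pi\Theta H_\ell^{-1}f$. The second inequality, with $y=f-d$ and $z=H_\ell^{-1}f$, gives $\|f-d\|\le2\kappa\|d\|/(1-\kappa)$. This implies the last claim. □

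**Proposition 1.** *For every problem, every $r_0$, and every $N\ge1$, the algorithm (5)–(6) satisfies*

$$\|r_N-r^*\|\le\epsilon_N\|r_0-r^*\|.$$

*Proof.* Let lowercase letters denote differences from $Y^*=\phi'r^*$ and $Z^*=\min\{c,Y^*\}$. Put $D_\ell=\|\bar y_{\ell-1}-G_\ell\bar z_{\ell-1}\|$, so that $D_1=\|r_0-r^*\|$.

The function $\min\{c,\cdot\}$ is nondecreasing and 1-Lipschitz, so $z_\ell(y_\ell-z_\ell)\ge0$ pointwise. By (5), (6), and Lemma 1,

$$\|\bar y_\ell-H_\ell\bar z_\ell\|=\|y_\ell-H_\ell z_\ell\|\le\|y_\ell-G_\ell z_\ell\|=D_\ell.$$

Since $\bar y_\ell=\alpha\Pi\Theta\bar z_\ell$, Lemma 2 gives $D_{\ell+1}\le\kappa_\ell D_\ell$, and then

$$\|r_N-r^*\|\le\frac{2\kappa_1\cdots\kappa_N}{1-\kappa_N}D_1=\frac{2\sinh\frac12\theta}{\sinh(N+\frac12)\theta-\sinh(N-\frac12)\theta}D_1=\frac{D_1}{\cosh N\theta}.\qquad\square$$

### 3.3 A Variant with Inexact Moments

**Proposition 2.** *Given $\alpha$, $N$, and $\eta>0$, there exist $\tau>0$ and $L$, independent of $s$, and a type II method with $N$ sweeps and $m=L+2$, such that for every problem and all admissible answers,*

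$$\|\hat r-r^*\|\le\epsilon_N\|r^*\|+\eta\big(\|g\|+\|c\|\big).$$

*Proof.* Take $r_0=0$. The constants $C$ below depend only on $\alpha$ and $N$.

For arbitrary vectors $r_1,\dots,r_{\ell-1}$, step (5) and the relations $\bar Y_j=\phi'r_j$ and $\bar Z_j=H_j^{-1}(\phi'r_j-W_j)$ define the weight $\omega_\ell$. Because $\|G_j\|\le\alpha$ and $H_j^{-1}$ is bounded, this weight is $C$-Lipschitz in these vectors, and

$$\|\omega_\ell\|\le C\Big(\|g\|+\|c\|+\sum_{j<\ell}\|r_j\|\Big).$$

Replace each fixed point in (5) by $J$ iterations of its contraction from zero, and each $H_j^{-1}$ by the first $J$ terms of its series. Both approximations converge geometrically, at rates depending only on $\alpha$ and $N$. Hence they change $\omega_\ell$ by at most $\sigma_J(\|c\|+\sum_{j<\ell}\|r_j\|)$, and the operator of Lemma 2 by at most $\sigma_J$, where $\sigma_J\to0$ uniformly over problems. The new weight is a piecewise linear function of the data at times $0,\dots,L$, with $L\ge J$ determined by $J$ and $N$.

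The method queries this weight and $M(1,0),\dots,M(1,L)$, and solves the resulting version of (7). By (4), the errors in the answers perturb the operator on $S$ by at most $C\tau$, and the right-hand side by at most $\tau$ times the norm of the weight. For small $\sigma_J+\tau$, the inverse bound of Lemma 2 and induction on $\ell$ show that the computed iterates satisfy

$$\|\hat r_\ell-r_\ell\|\le C(\sigma_J+\tau)\big(\|g\|+\|c\|\big),\qquad \ell\le N.$$

Choose $J$ large and $\tau$ small, and apply Prop. 1. □

## 4 A Lower Bound with Exact Moments

### 4.1 Construction

We construct a problem in which each sweep discloses only one new direction of the solution. The first lemma gives its geometry. The vectors $a_k$ correspond to states at which the solution stops, and the vectors $d_k$ to states at which it continues. Their combined second moment is the identity, so it says nothing about how they are oriented.

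Let $e_1,\dots,e_{N+1}$ be the coordinate vectors of $\Re^{N+1}$.

**Lemma 3.** *There exist $a_k,d_k\in\operatorname{span}\{e_k,e_{k+1}\}$, $k=1,\dots,N$, a unit vector $u$ with $u_{N+1}=\epsilon_N$, and a scalar $\gamma>0$, such that $\sum_k(a_ka_k'+d_kd_k')=I$ and*

$$u=\gamma e_1+\alpha\sum_{k=1}^N\big(a_k\min\{0,a_k'u\}+d_k\min\{0,d_k'u\}\big). \tag{9}$$

*Proof.* Let $R$ be the transition matrix of the simple random walk on the path $1,\dots,N+1$, with $R_{12}=R_{N+1,N}=1$. Its extreme eigenvalues are $\pm1$, and it is diagonally similar to a symmetric matrix $\tilde R$ with positive entries next to the diagonal. The matrix

$$A=\beta\big((\cosh\theta)I-\tilde R\big)$$

has extreme eigenvalues $1-\alpha$ and $1$. In its Cholesky factorization $A=\Lambda\Lambda'$, the matrix $\Lambda$ is lower bidiagonal, with positive diagonal and negative subdiagonal. Define

$$X=\frac{\Lambda'\Lambda-(1-\alpha)I}{\alpha},\qquad u=\frac{\Lambda^{-1}e_1}{|\Lambda^{-1}e_1|}.$$

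The entries of $u$ are positive. Since $\Lambda'e_1$ is a positive multiple of $e_1$, for some $\gamma>0$ we have

$$(1-\alpha)u+\alpha Xu=\gamma e_1. \tag{10}$$

The matrices $X$ and $I-X$ are positive semidefinite, singular, and tridiagonal. Their entries next to the diagonal are negative and positive, respectively. By strict interlacing, their proper leading blocks are positive definite. Cholesky factorization therefore gives

$$X=\sum_{k=1}^Na_ka_k',\qquad I-X=\sum_{k=1}^Nd_kd_k',$$

where in positions $(k,k+1)$ the vector $a_k$ has signs $(+,-)$ and, after negation, $d_k$ has signs $(-,-)$. In particular, $d_k'u<0$.

By (10), for $k=1,\dots,N$,

$$(a_k)_{k+1}\,a_k'u+(a_{k+1})_{k+1}\,a_{k+1}'u=(Xu)_{k+1}<0,$$

with $a_{N+1}=0$. Downward induction gives $a_k'u>0$. The sum in (9) thus equals $(I-X)u$, and (9) follows from (10).

It remains to compute $u_{N+1}$. Let $A_N$ be the leading $N\times N$ block of $A$. Since $\Lambda$ is lower triangular,

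$$1-u_{N+1}^2=(A_N^{-1})_{11}\big/(A^{-1})_{11}.$$

The matrix $(\cosh\theta)I-R$ maps the vector with entries $\cosh(N+1-j)\theta$ to $(\sinh\theta\sinh N\theta)e_1$. Its leading $N\times N$ block maps the vector with entries $\sinh(N+1-j)\theta$ to $(\sinh\theta\cosh N\theta)e_1$. Diagonal similarity preserves the diagonal entries of the inverses. The ratio above is therefore $\tanh^2N\theta$, and $u_{N+1}=1/\cosh N\theta$. □

We next realize this geometry by a random vector. Its coordinate $\psi_0$ will determine the cost, and $\psi=(\psi_1,\dots,\psi_{N+1})'$ will be part of the feature vector.

**Lemma 4.** *Given $\alpha$, $N$, and $\eta>0$, there exist $\delta\in(0,1)$, $\Gamma>0$, and a zero-mean random vector $(\psi_0,\psi)$, with $E\{\psi_0^2\}=1$ and $B=E\{\psi\psi'\}\succeq I$, such that:*

*(i) For $1\le\ell\le N$, $i\ge\ell$, and $j>\ell$,*

$$E\{\psi_j\mid\psi_0,\dots,\psi_{\ell-1}\}=0,\qquad E\{\psi_i\psi_j\mid\psi_0,\dots,\psi_{\ell-1}\}=\mathbf 1\{i=j\}.$$

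*(ii) The unique solution $\rho$ of*

$$B\rho=\Gamma E\{\psi\psi_0\}+\alpha(1-\delta)E\big\{\psi\min\{0,\psi'\rho\}\big\} \tag{11}$$

*satisfies $\rho'B\rho<1$ and $\rho_{N+1}>\epsilon_N-\eta$.*

*The law can be chosen to have finite support. Alternatively, it can be chosen to have a smooth density relative to the standard Gaussian law that is bounded, bounded away from zero, and has bounded gradient.*

*Proof.* Let $\zeta_0$ and $\zeta_k,\tilde\zeta_k$, $k=1,\dots,N$, be independent. Each equals $\sqrt{(1-\delta)/\delta}$ with probability $\delta$, and $-\sqrt{\delta/(1-\delta)}$ otherwise, so it has mean 0 and variance 1. Set

$$\psi_0=\zeta_0,\qquad \psi=\sqrt\delta\,\zeta_0e_1+\sum_{k=1}^N(\zeta_ka_k+\tilde\zeta_kd_k),\qquad\Gamma=\gamma/\sqrt\delta.$$

Then $B=I+\delta e_1e_1'$ and $\Gamma E\{\psi\psi_0\}=\gamma e_1$.

For (i), condition on all the variables $\zeta_k,\tilde\zeta_k$ with $k<\ell$. They determine $\psi_0,\dots,\psi_{\ell-1}$, and their contribution to $\psi$ vanishes beyond coordinate $\ell$. The remaining sum is independent of them, with mean zero and covariance

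$$I-\sum_{k<\ell}(a_ka_k'+d_kd_k').$$

The columns of this matrix with index $j>\ell$ are those of $I$, which proves (i).

For (ii), let $\sigma=\sqrt{\delta(1-\delta)}$. If $\zeta$ is one of the variables above, $V$ is independent of $\zeta$, and $t$ is a scalar, then

$$E\big\{\zeta\min\{0,t\zeta+V\}\big\}=E\big\{\min\{0,(1-\delta)t+\sigma V\}-\min\{0,-\delta t+\sigma V\}\big\}.$$

This tends to $\min\{0,t\}$ as $\delta\to0$, provided $E\{V^2\}$ stays bounded. Applying this to each term of $\psi$ shows that $E\{\psi\min\{0,\psi'u\}\}$ tends to the sum in (9). Hence the residual of $u$ in (11) tends to zero.

After multiplication by $B^{-1}$, the right-hand side of (11) is a contraction of modulus at most $\alpha$ in the norm $(\rho'B\rho)^{1/2}$, for the same reason as in (2). Therefore $\rho\to u$. Since $\rho$ is proportional to $\Gamma$, a small $\delta$ and a slight rescaling of $\Gamma$ give (ii).

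For the smooth version, keep $\delta$ and $\Gamma$ fixed, and let $Z$ be an independent standard Gaussian vector. Replace $(\psi_0,\psi)$ by $Z$ with probability $\lambda$, and otherwise by $\sqrt{1-\lambda}\,(\psi_0,\psi)+\sqrt\lambda\,Z$. The moment conditions are preserved. For (i), this follows by conditioning on the random choice and on coordinates $0,\dots,\ell-1$ of both vectors. Property (ii) persists for small $\lambda>0$ by the residual bound. The new density relative to the Gaussian law is $\lambda$ plus finitely many exponentials of strictly concave quadratics, so it has the stated properties. □

We now define the problem. Append to $\psi$ a vector $\chi$ of $s-N-1$ independent *padding coordinates*, with mean 0 and variance 1, independent of $(\psi_0,\psi)$. A state is a value of $(\psi_0,\psi,\chi)$. At each transition, the state is kept with probability $1-\delta$, and otherwise is drawn afresh. For an orthogonal $s\times s$ matrix $O$ with columns $o_1,\dots,o_s$, set

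$$\phi=O\binom{\psi}{\chi},\qquad c=0,\qquad g=\Gamma\psi_0. \tag{12}$$

Since $E\{\phi\}=0$, Eq. (2) becomes

$$E\{\phi\phi'\}r=E\{\phi g\}+\alpha(1-\delta)E\big\{\phi\min\{0,\phi'r\}\big\}.$$

Its solution is $r_O=\sum_{j\le N+1}\rho_jo_j$, by (11) and the independence of $\chi$. We have $\|r_O\|<1$, and $\|r\|\ge|r|$ for all $r$.

### 4.2 The Lower Bound

**Proposition 3.** *Let $s\ge(m+1)N+1$ and $\eta>0$. For every type I method with $N$ sweeps, there is a problem with $s$ features and $\|r^*\|\le1$ on which*

$$\|\hat r-r^*\|\ge\epsilon_N-\eta.$$

*Proof.* Use (12) with the finitely supported law of Lemma 4, and let the padding coordinates be random signs. The chain is then finite and irreducible. We choose the columns of $O$ as the method runs.

Before sweep $\ell$, we have fixed $o_1,\dots,o_{\ell-1}$ and $m(\ell-1)$ padding columns. When the method names its vectors, we fix $m$ further padding columns so that all named vectors lie in the span of the fixed columns. Call $\psi_0$ and the coordinates along these columns *visible*. Every weight in this sweep is a function of the visible coordinates along the trajectory.

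Now fix $o_\ell$ as any unit vector orthogonal to the fixed columns, and let $T$ be the span of all columns fixed so far. We claim that the answers of this sweep do not depend on the remaining columns.

Condition on the redrawing times and on all visible coordinates. Distinct draws remain independent. For a single draw, Lemma 4(i) shows that the component of $\phi$ in $T^\perp$ has conditional mean zero and is conditionally uncorrelated with the component in $T$. Its conditional second moment is the orthogonal projection matrix on $T^\perp$. Thus the conditional expectation of $\xi_0\xi_k'$ is determined by the fixed columns, whether or not times $0$ and $k$ share a draw. This proves the claim.

After $N$ sweeps, the output $\hat r$ is determined, while $o_{N+1}$ is still free. Complete $O$ with the sign of $o_{N+1}$ chosen so that $o_{N+1}'\hat r\le0$. Then

$$\|\hat r-r_O\|\ge|o_{N+1}'(\hat r-r_O)|\ge\rho_{N+1}>\epsilon_N-\eta.\qquad\square$$

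### 4.3 Comparison with Other Algorithms

By Prop. 3 and Prop. 1 with $r_0=0$, the minimax error of type I methods over problems with $\|r^*\|\le1$ is exactly $\epsilon_N$ whenever $m\ge1$ and $s\ge(m+1)N+1$.

The noise-free iteration of [YB07] with unit stepsize has worst-case error $\alpha^N$, attained by a single state at which one never stops. For $\alpha=0.99$ and relative error $10^{-3}$, it needs 688 sweeps, whereas the optimal number is 38.

Policy iteration, with any damping or line search that fits the type I model, cannot improve on this number in the worst case. It uses second moments that depend on the current stopping set, while (7) uses only moments that are independent of the partition. The extra information therefore has no worst-case value.

**Remark 1.** The hard chains are reversible, whereas Prop. 1 holds for all irreducible chains. So nonreversibility does not increase the minimax error.

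## 5 A Lower Bound for Randomized Methods

The proof of Prop. 3 places the undisclosed directions exactly orthogonal to the named vectors. That argument fails for random trial vectors and for general weights. The following result covers both.

**Proposition 4.** *Given $\alpha$, $N$, and $\eta\in(0,1)$, there is a constant $K$, and for every $L$ there is a constant $C$, with the following property. Let $\tau\in(0,1]$, $m\ge1$, and*

$$s\ge C\tau^{-4}\log(2m).$$

*For every type II method with $N$ sweeps and parameters $m,L,\tau$, there exist a problem with $s$ features, $c=0$, $\|g\|\le K$, and $\|r^*\|\le1$, and a rule giving admissible answers, such that*

$$P\big\{\|\hat r-r^*\|\ge\epsilon_N-\eta\big\}\ge1-\eta.$$

The cost bound $K$ does not depend on $\tau$, $L$, or $s$. So Prop. 2 applies uniformly to these problems, and shows that the constant $\epsilon_N$ cannot be increased.

We use (12) with the smooth law of Lemma 4, Gaussian padding coordinates, and a uniformly distributed orthogonal matrix $O$. We pass to a finite state space at the end.

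Let $\mu_O$ be the law of one draw $(\psi_0,\phi)$. Let $\mu_O^\ell$ be the law obtained when $\psi_{\ell+1},\dots,\psi_{N+1}$ are replaced by independent standard Gaussian variables. By rotational invariance, $\mu_O^\ell$ depends only on $o_1,\dots,o_\ell$.

### 5.1 An Estimate for a Single Query

Consider $d$ independent draws, with feature vectors $\phi^1,\dots,\phi^d$, and put $\xi^a=(1,(\phi^a)')'$. Let $\mathcal N$ be the standard Gaussian law on $(\Re^{1+s})^d$. Let $\mathcal Q$ be the set of functions $(v'\xi^a)(w'\xi^b)$ with $|v|=|w|=1$ and $a,b\le d$.

**Lemma 5.** *Let $s\ge2N+2$. Fix $\ell\le N$, the columns $o_1,\dots,o_{\ell-1}$, and a function $\omega\in L^2(\mathcal N)$. If the remaining columns are uniformly distributed, then for $t>0$,*

$$P\Big\{\sup_{q\in\mathcal Q}\int\omega q\;d\big(\mu_O^{\otimes d}-(\mu_O^\ell)^{\otimes d}\big)>t\|\omega\|_{\mathcal N}\Big\}\le2e^{-t^4s/C},$$

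*where $C$ depends only on $d$, $N$, and the law of $(\psi_0,\psi)$.*

*Proof.* Norms and inner products of functions in this proof refer to $\mathcal N$, and the value of $C$ may change from line to line. We may assume that $\|\omega\|=1$, and that the event $\mathcal B$ in question has probability $p>0$.

Let $h_O$ be the difference between the densities of the two product laws relative to $\mathcal N$. It is a fixed bounded function, with bounded gradient, of the coordinates $\psi_0,o_1'\phi,\dots,o_{N+1}'\phi$ of the draws.

Put $D_O=\operatorname{span}\{o_\ell,\dots,o_{N+1}\}$. Let $\mathcal E_O$ denote Gaussian integration over the components of $\phi^1,\dots,\phi^d$ in $D_O$, with all other coordinates held fixed.

Under the two product laws, the coordinates $\psi_0,\dots,\psi_{\ell-1}$ of the draws have the same distribution. Given these coordinates, the components in $D_O$ have the same moments up to order two, by Lemma 4(i) and independence of the draws. Each $q\in\mathcal Q$ is a polynomial of degree at most two in those components. Therefore

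$$\mathcal E_O(h_Oq)=0,\qquad q\in\mathcal Q. \tag{13}$$

For $O\in\mathcal B$, choose $q_O$ so that $F_O=h_Oq_O$ satisfies $\langle\omega,F_O\rangle>t$. The choice can be made measurable by using a countable dense subset of $\mathcal Q$. The $L^2$ norms of $F_O$ and $\nabla F_O$ are at most $C$.

Apart from the components along $o_1,\dots,o_{\ell-1}$, the function $F_O$ depends on each feature vector only through its projection on a subspace $T_O\perp\{o_1,\dots,o_{\ell-1}\}$ of dimension at most $N+3$. This subspace is spanned by $D_O$ and the projections of the two directions in $q_O$.

For $O,\tilde O\in\mathcal B$, Eq. (13) and the Gaussian Poincaré inequality, $\operatorname{Var}f\le E|\nabla f|^2$, give

$$\langle F_O,F_{\tilde O}\rangle=\langle F_O,F_{\tilde O}-\mathcal E_OF_{\tilde O}\rangle\le C\,\|\nabla_{D_O}F_{\tilde O}\|\le C\sum_{j=\ell}^{N+1}\sum_i|o_j'b_i|. \tag{14}$$

Here $\nabla_{D_O}$ is the gradient in the integrated directions, and $\{b_i\}$ is an orthonormal basis of $T_{\tilde O}$.

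Each $o_j$ in (14) is uniform on the unit sphere of a space of dimension $s-\ell+1\ge s/2$. For a fixed unit vector $b$, the even moments of $\sqrt{s-\ell+1}\,o_j'b$ are at most those of a standard Gaussian variable. Hence $E\{\exp(s(o_j'b)^2/8)\}\le2$, and Jensen's inequality yields

$$E\{(o_j'b)^2\mid\mathcal B\}\le\frac8s\log\frac2p.$$

Now take $O$ and $\tilde O$ independent, each conditioned on $\mathcal B$. Averaging (14), first over $O$, gives

$$t^2\le\big\|E\{F_O\mid\mathcal B\}\big\|^2=E\langle F_O,F_{\tilde O}\rangle\le C\sqrt{\frac{\log(2/p)}s}.$$

This is the required bound on $p$. □

### 5.2 Proof of Proposition 4

It suffices to prove the result with $4\eta$ in place of $\eta$, for small $\eta$. Take the law of Lemma 4 for this $\eta$, and put $K=2\Gamma$.

**A reference run.** Run the method while answering each query of sweep $\ell$ with the moment (3) of the chain whose draws have law $\mu_O^\ell$. In this run, the queries of sweep $\ell$ depend only on the method's random seed and on $o_1,\dots,o_{\ell-1}$. The output $\hat r$ depends only on the seed and on $o_1,\dots,o_N$.

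Fix a query of sweep $\ell$. There are $4^L$ patterns of redrawing times in its window. Given the pattern, the weight is a function of $d\le2L+1$ independent draws, to which Lemma 5 applies. The density of $\mu_O$ is bounded below, so the $L^2(\mathcal N)$ norm of this function is at most a constant times its $L^2(\mu_O^{\otimes d})$ norm. The average of the latter norms over the patterns is at most $\|\omega\|$.

Apply Lemma 5 with $t$ a small constant multiple of $\tau$, and take a union bound. Except with probability

$$2\cdot4^LNm\,e^{-\tau^4s/C_1},$$

where $C_1$ is independent of $m$, $\tau$, and $s$, every reference answer is within $\tau\|\omega\|/2$ of the true moment in the standard spectral norm. For $C$ large, this exceptional probability is at most $\eta$.

**The error of the reference run.** We claim that, with probability at least $1-\eta$,

$$|\hat r-r_O|\ge\rho_{N+1}-\eta. \tag{15}$$

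If $|\hat r|\ge2$, this holds because $\rho_{N+1}\le|r_O|\le1$. Otherwise, condition on the seed and on $o_1,\dots,o_N$. The conditional mean of $(o_{N+1}'\hat r)^2$ is at most $4/(s-N)$. For $C$ large, Chebyshev's inequality gives $|o_{N+1}'\hat r|\le\eta$ with probability at least $1-\eta$, and (15) follows.

**Passing to finitely many states.** Given $O$, take $n$ independent draws from $\mu_O$, independent of the seed. Use them as the data of states $1,\dots,n$, with costs as in (12) and transition probabilities

$$p_{ij}=(1-\delta)\mathbf 1\{i=j\}+\delta/n.$$

For each redrawing pattern, an expectation in this problem is an average over $d$-tuples of the draws. Tuples with repeated indices form a vanishing fraction as $n\to\infty$, and all moments are finite. Hence the expectation of any fixed window function of polynomial growth converges in probability to its value in the continuous model.

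Given $O$ and the seed, the reference run has finitely many queries, and they do not depend on these draws. Their moments and the norms of their weights therefore converge, as does the second moment matrix of the features. So a reference answer that is within $\tau\|\omega\|/2$, where $\|\omega\|>0$, is admissible for the finite problem with probability tending to one.

The same holds if $\|\omega\|=0$ in the continuous model. In that case the reference answer is zero, and the moment of the finite problem has spectral norm at most

$$\|\omega\|\,\Big(E\big\{\mathbf 1\{\omega\ne0\}\,|\xi_0|^2|\xi_k|^2\big\}\Big)^{1/2}.$$

Both factors are computed in the finite problem, and the second tends to zero in probability.

The residual of $r_O$ in the finite problem also tends to zero, so its solution $r^*$ tends to $r_O$ in probability. Consequently, for $n$ large, the following hold together with probability at least $1-3\eta$:

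- The features span $\Re^s$, $\|g\|\le K$, and $\|r^*\|\le1$.
- All reference answers are admissible, and (15) holds.
- $|r^*-r_O|\le\eta$, and $\|r\|\ge(1-\eta)|r|$ for all $r$.

On this event,

$$\|\hat r-r^*\|\ge(1-\eta)(\rho_{N+1}-2\eta)\ge\epsilon_N-4\eta.$$

By Fubini's theorem, we can fix $O$ and the $n$ draws so that this event has probability at least $1-3\eta$ over the seed. For the resulting problem, give the reference answer whenever it is admissible, and the exact answer otherwise. This rule is always admissible, and on the event it reproduces the reference run. □

## 6 Conclusions

We have determined how far the number of repartitions in least squares Q-learning can be reduced, within two classes of moment-based methods and with sufficiently many features. The factor $\alpha^N$ can be replaced by $1/T_N(2/\alpha-1)$, and by nothing smaller. Since a fixed policy can be evaluated in one sweep, this limit comes entirely from the stopping decision.

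Two questions remain open. One is the optimal error when $s$ is small relative to $N$. The other is whether Prop. 4 remains true when the adversarial errors are replaced by the sampling errors of a fresh trajectory in each sweep.
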